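# How Long Can a Defense Last? Transduction and Rejection, One Query at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Transduction with rejection can protect a classifier against perturbations unknown at training time, but it needs a large batch of test inputs. We study stateful defenses, which answer or reject each query on arrival and never receive a test label. We assume a binary class of VC dimension $d$ that contains a robustly correct classifier. The data distribution and perturbation set are unknown, and the attacker is unbounded and adapts to every reply.

Suppose the attacker sees benign queries as they arrive. For $d\ge3$, small $\epsilon$ and $T\gtrsim(d/\epsilon)\log(1/\epsilon)$, we show that risk $\epsilon$ over $T$ queries takes $\sqrt{dT/\epsilon^3}$ secret examples in the worst case over classes, up to a factor $O(\log(1/\epsilon))$. The lower bound allows unlimited public data and batches of size proportional to $d/\epsilon$. If benign queries are instead hidden from the attacker, $O(d\log(1/\epsilon)/\epsilon^2)$ public examples suffice for every horizon beyond $d\cdot\mathrm{poly}(1/\epsilon)$. At a polynomial cost in $1/\epsilon$, both defenses need only an oracle for ordinary empirical risk minimization.

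## 1 Introduction

A defense against adversarial inputs can be given two extra powers. Transduction lets it inspect the test inputs before labeling them, and rejection lets it decline inputs that look perturbed. Palumbo et al. [PGW+22] proposed combining the two to obtain sample complexity linear in the VC dimension. For a known perturbation set, this has since been achieved with neither power [Mon26a, HS26]. The combination still matters when the perturbation set is unknown: the Rejectron algorithm [GKKM20] handles all perturbation sets at once.

Rejectron must collect a large batch before it answers. A deployed system usually has to answer immediately, so its only test data are the queries it has already received. Defenses that use this history are called stateful [CCW19]. Each rejection tells the attacker something about the defense, and adaptive attacks have exploited this in practice [FHM+23]. Can a stateful defense keep the guarantee of batch transduction, and for how long?

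We answer this question for VC classes. If the attacker can watch benign traffic, $n$ secret examples protect about $\epsilon^3n^2/d$ queries, and for some classes no defense lasts longer. If benign traffic is hidden, a defense can renew its secret from the queries themselves and run indefinitely, without knowing which queries are benign. Appendix A discusses related work.

## 2 Summary of Results

**Preliminary.** The input space $\mathcal X$ is countable, which avoids measurability questions. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $\mathcal U(x)\ni x$ be the allowed perturbations of $x$. Write

$$\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne y],\qquad \mathrm R_{\mathcal U}(h)=\Pr_{\mathcal D}[\exists z\in\mathcal U(x):h(z)\ne y],$$

and $\mathrm{OPT}_{\mathcal U}=\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h)$.

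A *stateful defense* knows $\mathcal H$, but neither $\mathcal D$ nor $\mathcal U$. It receives independent *public* and *secret* i.i.d. samples from $\mathcal D$. Each round $t=1,\dots,T$ proceeds as follows.

1. A fresh example $(x_t,y_t)\sim\mathcal D$ is drawn.
2. The attacker either lets it pass, making the round *benign* with query $z_t=x_t$, or attacks by choosing $z_t\in\mathcal U(x_t)$.
3. The defense sees $z_t$ and replies $\hat y_t\in\{0,1,\perp\}$.

The defense is never told $y_t$ or which rounds were attacked. Its *risk* is the sequential version of the risk with rejection in [PGW+22]:

$$\mathbb E\left[\frac1T\sum_{t=1}^T\mathbb 1\big\{\hat y_t\notin\{y_t,\perp\}\ \text{ or }\ (t\text{ is benign and }\hat y_t=\perp)\big\}\right].$$

The attacker is computationally unbounded. It knows $\mathcal D$, $\mathcal U$, the defense's code, the public sample and all replies issued so far. It does not see the secret sample, the defense's coins or future examples. With **visible traffic**, it sees $(x_t,y_t)$ before deciding whether to attack. With **hidden traffic**, it decides first and sees $(x_t,y_t)$ only if it attacks.

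A defense with *batch size* $b$ answers each block of $b$ consecutive queries after seeing the whole block. Unless stated otherwise, $b=1$. Throughout, $0<\epsilon\le1/2$, $L=\ln(e/\epsilon)$, and implicit constants are absolute.

**Main Results.** Table 1 gives the data requirements for risk $O(\epsilon)$ when $\mathrm{OPT}_{\mathcal U}=0$.

| | Traffic | Batch size | Public examples | Secret examples |
|---|---|---|---|---|
| Rejectron [GKKM20] | visible | $\tilde O(d/\epsilon^2)$ | $\tilde O(d/\epsilon^2)$ | none |
| Theorem 1 | visible | $1$ | $O(dL/\epsilon^2)$ | $O(L\sqrt{dT/\epsilon^3})$ |
| Theorem 2 (lower bound) | visible | $\le1+cd/\epsilon$ | any number | $\Omega(\sqrt{dT/\epsilon^3})$ |
| Theorem 3 | hidden | $1$ | $O(dL/\epsilon^2)$ | none |

Table 1: Summary of the bounds. The theorems give the ranges of $d$, $\epsilon$ and $T$.

Section 3 states the theorems. Section 4 gives the defense, and Section 5 outlines the attack. Full proofs are in Appendices B and C.

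## 3 Theoretical Analysis

**Visible Traffic.** The secret sample need only grow as the square root of the number of queries, and it needs no labels.

**Theorem 1.** *Let $T\ge dL/\epsilon$. There is a stateful defense using $O(dL/\epsilon^2)$ public labeled examples and $O(L\sqrt{dT/\epsilon^3})$ secret unlabeled examples with the following property. For all $\mathcal D$ and $\mathcal U$, all $h^*\in\mathcal H$ with $\mathrm{err}(h^*)\le\epsilon^2$, and all attackers with visible traffic, its risk is at most $\mathrm R_{\mathcal U}(h^*)+O(\epsilon)$.*

**Theorem 2.** *Let $c=10^{-4}$. For every $d\ge3$ there is a class $\mathcal H_d$ of VC dimension at most $d$ such that the following holds for all $\epsilon\le1/7$ and $T\ge1$. Consider any defense with any finite number of public examples, $n$ secret labeled examples and batch size $b$, where*

$$n\le c\sqrt{dT/\epsilon^3},\qquad b\le1+cd/\epsilon .$$

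*There are $\mathcal D$ and $\mathcal U$ with $\mathrm{OPT}_{\mathcal U}=0$, and an attacker with visible traffic, for which its risk exceeds $\epsilon$.*

After rescaling $\epsilon$ by a constant, the bounds match in $d$ and $T$, and in $\epsilon$ up to the factor $L$. Taking $n=0$ shows that an attacker who sees both the training set and the traffic defeats every small-batch defense for $\mathcal H_d$.

In contrast, batches of size $O(dL/\epsilon^2)$ need no secret at all (see the end of Appendix B). For fixed small $\epsilon$, the dependence on $T$ therefore disappears at batch size $\Theta(d)$.

**Hidden Traffic.** In the usual black-box setting, an attacker cannot read other users' queries. The data requirement is then independent of the horizon.

**Theorem 3.** *There are $T_0=O(dL^2/\epsilon^7)$ and a stateful defense using $O(dL/\epsilon^2)$ public labeled examples and no secret sample with the following property. For every $T\ge T_0$, all $\mathcal D$ and $\mathcal U$, all $h^*\in\mathcal H$ with $\mathrm{err}(h^*)\le\epsilon^2$, and all attackers with hidden traffic, its risk is at most $\mathrm R_{\mathcal U}(h^*)+O(\epsilon)$. The defense does not know $T$ and stores at most $T_0$ queries.*

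**Ordinary Training Suffices.** An ERM oracle returns a member of $\mathcal H$ with the fewest errors on a given labeled list. It involves no perturbations.

**Theorem 4.** *If $\mathrm{err}(h^*)=0$, Theorems 1 and 3 also hold for defenses that make $O(1/\epsilon)$ ERM calls per query. The secret sample size becomes $O(\sqrt{dLT}/\epsilon^2+dL/\epsilon^4)$ in Theorem 1, and $T_0$ becomes $O(dL/\epsilon^8)$ in Theorem 3.*

Theorem 2 uses a specially constructed class and perturbation set. Particular classes, or norm-bounded perturbations, may allow longer lifetimes. We do not claim that $T_0$ is optimal.

## 4 A Stateful Defense with Rejection

**Possible error sets.** Let $S_0$ be a public sample of size $w=\lceil dL/\epsilon^2\rceil$. Let $V\subseteq\mathcal H$ consist of the classifiers with at most $3\epsilon^2w$ errors on $S_0$. Choose $h\in V$ and set

$$\mathcal E=\big\{\{x:f(x)\ne h(x)\}:f\in V\big\}.$$

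If $V$ is empty, take any $h$ and $\mathcal E=\{\emptyset\}$. The defense labels accepted queries with $h$. It must avoid accepting many queries from any one member of $\mathcal E$.

**Faces.** For a list $B$ of inputs, a *face* is a set of positions whose inputs all lie in a single member of $\mathcal E$. The empty set is a face. Let $Z(B)$ be the number of faces and $M(B)$ the largest size of a face, so $M(B)\le\log_2Z(B)$. Writing $+$ for concatenation, define

$$g(z,B)=\frac{Z(B+z)-Z(B)}{Z(B)}\in[0,1].$$

This is the fraction of faces that $z$ extends.

**Rejection rule.** The defense keeps the list $A$ of accepted queries and a reference list $W$, called the *pool*. Let $W'$ retain each position of $W$ independently with probability $p$. Define

$$\Delta(z\mid A,W)=\mathbb E_{W'}\,g(z,A+W'),\qquad q(z\mid A,W)=\frac{\Delta(z\mid A,W)}{\Delta(z\mid A,W)+\epsilon}.\tag{1}$$

> **Algorithm 1** (parameters $p,\lambda$). Start with $A$ empty and $W$ equal to the secret sample, if any. On query $z$:
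>
> 1. With probability $\lambda$, append $z$ to $W$, reply $\perp$ and end the round.
> 2. Otherwise, reply $\perp$ with probability $q(z\mid A,W)$.
> 3. If $z$ was not rejected, reply $h(z)$ and append $z$ to $A$.

Errors are few because the rule keeps the logarithm of the number of faces from growing quickly. Benign pool points extend few faces on average, since each face contains few of them. A fresh benign query behaves in the same way as long as the replies have revealed little about the pool. Subsampling limits what they reveal.

Theorem 1 uses $\lambda=0$. Theorem 3 uses $\lambda=\epsilon$: the pool then gains benign points at a linear rate, while only about $\sqrt T$ of them are needed.

## 5 An Adaptive Attack

In the hard instance, every pair of inputs jointly holds a message, split between them by a one-time pad. An attack input holds an empty message with each clean input that the attacker knows about. With every other clean input, and with later attack inputs, it holds a description of the earlier attack inputs. Only a clean example unknown to the attacker can distinguish a new attack from a benign query.

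The attacker finds these examples using *probes*, which look benign to a random part of the population. A successful defense must correlate its replies with what its secret examples report, and this identifies them.

The main difficulty is that the target classifier must be fixed in advance and contain every input the attack might use, while the class has small VC dimension. The messages solve this too: among any four positive inputs, there is a constraint that prevents shattering. Appendix C gives the construction.

# Supplementary Material

## A Related Work

Transduction and rejection were combined in [GKKM20] for arbitrary test inputs and in [PGW+22] for bounded perturbations. Both work on batches. We take from [GKKM20] the idea of guarding against every classifier that fits the training data, and the use of ERM to find large disagreements. Stateful defenses originate in [CCW19], which detects similar queries. Attacks that learn from such a detector's rejections appear in [FHM+23].

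The closest sequential model is prediction with abstention under adversarial injections [GHMS23, EG26]. There the learner has no training set but receives labels during the interaction, at least when it predicts. For general VC classes, the guarantees in [GHMS23, BEG+26] need a known distribution or an oblivious attacker. Adaptive attackers with an unknown distribution are handled under further assumptions on the class [BEG+26, Mon26b]. Our defenses have a training set but no label feedback, and allow adaptive attackers for every VC class. Counting faces is related to the shattering potentials and leave-one-out arguments of [GHMS23, BEG+26]. Perturbing an optimization by random sample points appears in [HHSY22].

The growth as $\sqrt T$ is familiar from adaptive data analysis. Our upper bounds use leave-one-out KL stability [FS18], subsampling [Bla23], and the entropy argument of [IMR14]. Renewing a secret from queries is inspired by [NNSY23]. Our lower bound uses Tardos's score [Tar03] interactively, as in [SU15], and hides information by encryption, as in [HU14]. Those lower bounds do not apply directly. A defense need not estimate any statistic and may reject every attacked query, and here the whole attack must fit in a class of bounded VC dimension.

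## B Proof Details: Defenses

### B.1 Clean samples have few faces

**Lemma 1.** *Let $C'$ be a list of i.i.d. clean inputs, independent of $S_0$, whose length is chosen independently and has mean $w$. Then $\mathbb E\log_2Z(C')=O(\epsilon^2w)$, where the expectation includes $S_0$. Also, if $\mathrm{err}(h^*)\le\epsilon^2$, then $\Pr[h^*\notin V]\le\epsilon$.*

*Proof.* Let $\Pi$ be the growth function of $\mathcal H$. By Sauer's lemma, $\log\Pi(2w)=O(dL)=O(\epsilon^2w)$. Let $S_1$ be another labeled sample of size $w$, and let $e_j(f)$ count the errors of $f$ on $S_j$. Put $Y=\max_f(e_1(f)-2e_0(f))$.

Pair the two samples and swap each pair independently with probability $1/2$. For fixed $f$, a pair contributes $0$, or $-1$, or one of $1$ and $-2$ with equal probability. Since $(3/2+4/9)/2<1$, summing over the labelings of the $2w$ inputs gives $\mathbb E(3/2)^Y\le\Pi(2w)$. Jensen's inequality gives $\mathbb E\max(Y,0)=O(\epsilon^2w)$.

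Two members of $V$ disagree on at most $12\epsilon^2w+2Y$ inputs of $S_1$. Hence $\mathbb EM(S_1)=O(\epsilon^2w)$. The same bound holds for $\mathbb E\log_2Z(S_1)$, because $Z(S_1)\le\Pi(w)2^{M(S_1)}$. The function $\log Z$ is monotone and subadditive under concatenation. Splitting $C'$ into at most $1+|C'|/w$ blocks of size at most $w$ proves the first claim.

For the second, $\mathbb E2^{e_0(h^*)}\le e^{\epsilon^2w}$. So $\Pr[h^*\notin V]\le(e/8)^{\epsilon^2w}\le e^{-L}\le\epsilon$. ∎

### B.2 Properties of the rejection rule

Define the potential $\Phi(A,W)=\mathbb E_{W'}\log_2Z(A+W')$. Write $W-i$ for $W$ without position $i$. Write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions, in nats.

**Lemma 2.** *Let $p\le1/2$ and $\kappa=12pL$. For all $A,W,z$, with $q=q(z\mid A,W)$ and $q_i=q(z\mid A,W-i)$:*

*(a) $\Phi(A,W)\ge M(A)$, $\ \Phi(A,W+z)\le\Phi(A,W)+1$, and*
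$$(1-q)\big(\Phi(A+z,W)-\Phi(A,W)\big)\le2\epsilon.$$

*(b) If $C$ is a sublist of $W$ of length $n$, and $C'$ is its part retained in $W'$, then*
$$\frac1n\sum_{i\in C}q(W_i\mid A,W-i)\le\epsilon+\frac{2\,\mathbb EM(C')}{\epsilon pn}.$$

*(c) $q\le2q_i$ for every $i$, and $\sum_i\mathrm{kl}(q\|q_i)\le\kappa$.*

*Proof.* Subsets of faces are faces, so
$$Z(B)\le Z(B+x)\le2Z(B).\tag{2}$$
Write $\Delta=\Delta(z\mid A,W)$.

(a) The first two claims follow from $M\le\log_2Z$ and (2). Accepting $z$ raises $\Phi$ by $\mathbb E\log_2(1+g)\le2\Delta$, and $(1-q)\Delta\le\epsilon$.

(b) Put $B=A+W'$. For $i\in C'$, (2) shows that $g(W_i,B-i)$ is at most twice the fraction of faces of $B$ containing $i$. A face has at most $M(C')$ positions in $C'$. Therefore
$$p\sum_{i\in C}\Delta(W_i\mid A,W-i)=\mathbb E\sum_{i\in C'}g(W_i,B-i)\le2\,\mathbb EM(C').$$
Now use $q\le\Delta/\epsilon$.

(c) If no member of $\mathcal E$ contains $z$, then $q=q_i=0$. Otherwise, the numerator of $g(z,B)$ counts the faces of $B$ for the nonempty family $\{E\in\mathcal E:z\in E\}$. It is positive and also satisfies (2). Thus adding one point to $B$ changes $g(z,B)$ by a factor in $[1/2,2]$.

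Let $\Delta_i$ and $\Delta_i^+$ be the means of $g(z,A+W')$ given that position $i$ is dropped or retained, respectively. Then $\Delta_i=\Delta(z\mid A,W-i)$ and $\Delta=(1-p)\Delta_i+p\Delta_i^+$. These three numbers are within a factor $2$ of one another, so $q\le2q_i$.

Reweight the law of $W'$ by the density $g(z,A+W')/\Delta$. The new law has KL divergence at most $\ln(1/\Delta)$ from the old one. It retains $i$ with a probability $p_i$ satisfying
$$p_i=p\Delta_i^+/\Delta\le2p,\qquad \frac{\Delta_i}{\Delta}-1=\frac{p-p_i}{1-p}.$$
The old law is a product, so $\sum_i\mathrm{kl}(p_i\|p)\le\ln(1/\Delta)$. Using $\mathrm{kl}(a\|a')\ge(a-a')^2/(2\max(a,a'))$, we obtain
$$\sum_i(\Delta_i/\Delta-1)^2\le16p\ln(1/\Delta).$$
By (1),
$$\mathrm{kl}(q\|q_i)\le\frac{(q-q_i)^2}{q_i(1-q_i)}=q(1-q)\frac{(\Delta-\Delta_i)^2}{\Delta\Delta_i}\le2q(1-q)(\Delta_i/\Delta-1)^2.$$
Finally, $1/\Delta\le1/(\epsilon q)$. The sum over $i$ is therefore at most
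$$32p\,q(1-q)\big(\ln(1/\epsilon)+\ln(1/q)\big)\le32p\big(\tfrac14\ln(1/\epsilon)+\tfrac1e\big)\le12pL.\qquad∎$$

### B.3 Adaptive attackers

We analyze two modes of Algorithm 1 together. Both use $p=w/n\le1/2$.

- **Visible mode.** Here $\lambda=0$, and the pool is the secret sample $s_1,\dots,s_n$.
- **Hidden mode.** Traffic is hidden, $\lambda=\epsilon$, and the pool starts empty. Let $s_1,\dots,s_n$ be the first $n$ benign queries placed in it.

In hidden mode, both the decision to attack and the coin of Step 1 are independent of the current example. We may therefore draw $s_1,\dots,s_n$ i.i.d. in advance and use them when needed.

Let $G_t$ be the event that all the $s_i$ are in the pool at the start of round $t$. With $C=(s_1,\dots,s_n)$, put $\mu=\mathbb E[\log_2Z(C')\mid S_0]$.

**Lemma 3.** *Condition on $S_0$ and run either mode for $T$ rounds. The final accepted list satisfies $\mathbb EM(A)\le\mu+3\epsilon T$. For every $t\le T$,*
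$$\Pr[G_t,\ t\text{ is benign},\ \hat y_t=\perp]\le5\epsilon+\frac{8\mu}{\epsilon w}+\frac{16\kappa T}{n}.$$

*Proof.* The initial potential has mean at most $\mu$. By Lemma 2(a), it grows in expectation by at most $2\epsilon+\lambda$ per round. This proves the first claim.

For the second, fix the attacker's coins. Let the *transcript* record the attacker's decisions, the Step 1 coins, the replies, and all examples and queries other than the designated $s_i$ and their labels. The transcript determines the attacker's view, the list $A$, the events $G_t$ and the rest of the pool. Its law depends on $s=(s_1,\dots,s_n)$ only through the rejection probabilities in Step 2.

Let $Q$ be the joint law of $s$ and the transcript. Let $Q_i$ be the same law when Step 2 always omits $s_i$ from the pool. Under $Q_i$, the point $s_i$ is independent of the transcript and the other $s_j$ taken together. Put $\kappa_i=\mathrm{KL}(Q\|Q_i)$. The chain rule and Lemma 2(c) give $\sum_i\kappa_i\le\kappa T$.

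Let $A_t,W_t$ be the lists at the start of round $t$, and define
$$F_i(x)=\mathbb 1\{G_t\}\,q(x\mid A_t,W_t-s_i).$$
This function is determined by the transcript and $(s_j)_{j\ne i}$. For an independent clean input $x$, it follows that $\mathbb E_{Q_i}F_i(x)=\mathbb E_{Q_i}F_i(s_i)$.

For any $F$ with values in $[0,1]$, the triangle inequality and the Hellinger–KL inequality give
$$\Big|\sqrt{\mathbb E_QF}-\sqrt{\mathbb E_{Q_i}F}\Big|\le\big\|\sqrt Q-\sqrt{Q_i}\big\|_2\le\sqrt{\kappa_i}.$$
Applying this twice yields $\mathbb E_QF_i(x)\le2\,\mathbb E_QF_i(s_i)+8\kappa_i$.

On $G_t$, the input $x_t$ is a fresh draw. The probability in the lemma is thus at most
$$\lambda+\mathbb E_Q\big[\mathbb 1\{G_t\}q(x\mid A_t,W_t)\big]\le\lambda+\frac2n\sum_i\mathbb E_QF_i(x)\le\lambda+4\Big(\epsilon+\frac{2\mu}{\epsilon w}\Big)+\frac{16\kappa T}n.$$
The first inequality uses $q\le2q_i$, and the second uses Lemma 2(b). ∎

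### B.4 Proofs of Theorems 1 and 3

A wrong label in round $t$ requires $h^*(z_t)\ne y_t$ or $h(z_t)\ne h^*(z_t)$. The first event has probability at most $\mathrm R_{\mathcal U}(h^*)$. If $h^*\in V$, the accepted queries of the second kind form a face of $A$, so there are at most $M(A)$ of them. By Lemma 1, the event $h^*\notin V$ adds at most $\epsilon$ to the risk, and $\mathbb E\mu=O(\epsilon^2w)=O(dL)$.

*Proof of Theorem 1.* Use visible mode with $n=\lceil2\sqrt{LwT/\epsilon}\rceil$. The assumption $T\ge dL/\epsilon$ gives $n\ge2w$ and $\mathbb E\mu=O(\epsilon T)$. Also, $\kappa T/n=12LwT/n^2\le3\epsilon$. The event $G_t$ always holds, so Lemma 3 bounds both kinds of loss as required. ∎

*Proof of Theorem 3.* Use hidden mode with $T_0=\lceil Lw/\epsilon^5\rceil$ and $n=\lceil\epsilon^2T_0\rceil$. Empty $A$ and $W$ after every epoch of $T_0$ rounds. We have $p\le\epsilon^3$ and $\kappa T_0/n\le12\epsilon$.

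Apply Lemma 3 to each epoch, conditioning on everything before it. A benign round in which $G_t$ fails adds a new $s_i$ with probability $\epsilon$. The expected number of such rounds in an epoch is therefore at most $n/\epsilon=O(\epsilon T_0)$. Apart from the errors of $h^*$, each epoch has expected loss $O(\epsilon T_0)$. This also covers an incomplete last epoch. There are at most $2T/T_0$ epochs. ∎

### B.5 Proof of Theorem 4

Take $V$ to be the classifiers with no errors on $S_0$. Then $h^*\in V$ almost surely, and Lemma 1 still holds. One ERM call computes $M(B)$: use $|B|+1$ copies of $S_0$, together with $B$ labeled opposite to $h$.

Call $z$ *pivotal* for $W'$ if $M(A+W'+z)>M(A+W')$, and now let $\Delta$ denote the probability of this event. Draw $k=\lceil1/\epsilon\rceil$ independent subsamples. Reject with probability $1-\epsilon$ if $z$ is pivotal for at least one, and with probability $\epsilon$ otherwise. This takes $2k$ ERM calls and gives
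$$q=\epsilon+(1-2\epsilon)r,\qquad r=1-(1-\Delta)^k.$$
Assume $p\le\epsilon^2/4$. We verify Lemma 2 with $\Phi(A,W)=\mathbb EM(A+W')$ and $\kappa=3kp$.

For (a), the first two claims are immediate. Accepting raises $\Phi$ by $\Delta$, and $(1-q)\Delta\le\epsilon+\Delta(1-\Delta)^k\le2\epsilon$.

For (b), any position whose deletion lowers $M(A+W')$ belongs to every largest face. At most $M(C')$ positions of $C'$ have this property. Hence $p\sum_{i\in C}\Delta(W_i\mid A,W-i)\le\mathbb EM(C')$. Now use $q\le\epsilon+k\Delta$.

For (c), each position occurs in at least one subsample with probability $p'\le kp\le\epsilon/2$, independently of the others. Let $r_i$ be the value of $r$ for the pool $W-i$. Then $|r-r_i|\le p'$. Bessel's inequality, applied to the standardized occurrence indicators, gives
$$\sum_i(r-r_i)^2\le\frac{p'}{1-p'}\,r(1-r).$$
Since $q_i\in[\epsilon,1-\epsilon]$, we have $q\le\frac32q_i$ and $1-q\le\frac32(1-q_i)$. Also, $r(1-r)\le q(1-q)$. Thus
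$$\sum_i\mathrm{kl}(q\|q_i)\le\sum_i\frac{(r-r_i)^2}{q_i(1-q_i)}\le\frac94\cdot\frac{p'}{1-p'}\le3kp.$$

The initial potential still has mean at most $\mu$, so Lemma 3 applies. Repeat Appendix B.4 with $n=\lceil\sqrt{wT}/\epsilon+4w/\epsilon^2\rceil$ in visible mode. In hidden mode use $T_0=\lceil4w/\epsilon^6\rceil$ and $n=\lceil\epsilon^2T_0\rceil$. ∎

**Remark (large batches).** For comparison, here is the argument of [GKKM20] in our notation, with $b=w\le T$ and no secret. While some $E\in\mathcal E$ contains more than $\epsilon w$ unrejected queries of the batch, reject them. Label the rest with $h$. At most $1/\epsilon$ sets are used, and each contains at most $M(\text{clean batch})$ benign queries. By Lemma 1, the risk is $\mathrm R_{\mathcal U}(h^*)+O(\epsilon)$ whenever $\mathrm{err}(h^*)\le\epsilon^2$.

## C Proof Details: Lower Bound

### C.1 An encoding of VC dimension at most three

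A *scheme* consists of the following finite data.

- A set $\Omega$ of *roles*, with a subset $\Omega^+$ of *positive* roles.
- A strict partial order $\prec$ on $\Omega^+$ in which the ancestors (predecessors) of each role form a chain.
- A *rank* bijection $r:\Omega^+\to\{1,\dots,\ell\}$ that increases along $\prec$.
- At most one arrow between each two distinct roles. Every arrow has a *tag* in $\Omega^+$.

For positive $\alpha,\beta$, we require that $\alpha\to\beta$ exactly when $\alpha\prec\beta$, and that this arrow has tag $\alpha$.

A *point* $z$ has a name $\nu\in[|\Omega|]$ and layers $z^0,\dots,z^\ell$. Layer $j$ contains a bit string $z^j_{\nu'}$ of length $k_j$ for every name $\nu'$. A *box of depth $j$* is the set of points with a prescribed name and prescribed layers $0,\dots,j$. Any two boxes are nested or disjoint.

For points $z,z'$ with distinct names $\nu,\nu'$, their *message in layer $j$* is $z^j_{\nu'}\oplus z'^j_\nu$. Choose $k_0$ large enough to give distinct nonzero codes to all triples in $[|\Omega|]\times\{0,\dots,\ell\}^2$. Then choose $k_1,k_2,\dots$ successively, so that layer $j$ has a distinct code for every set of boxes of depth less than $j$.

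An *encoding* $e$ assigns points with distinct names to the roles. For positive $\alpha$, let $\mathrm{box}(\alpha)$ be the box of depth $r(\alpha)$ containing $e(\alpha)$. The messages of $e(\alpha),e(\beta)$ must be as follows.

1. If $\alpha\to\beta$ has tag $\rho$, layer $0$ codes $(\text{name of }e(\alpha),r(\rho),0)$, and layer $r(\rho)$ codes $\{\mathrm{box}(\rho'):\rho'\prec\rho\}$.
2. If $\alpha,\beta$ are incomparable positive roles with $r(\alpha)<r(\beta)$, layer $0$ codes $(\text{name of }e(\alpha),r(\alpha),r(\beta))$, and layer $r(\alpha)$ codes $\{\mathrm{box}(\rho'):r(\rho')<r(\alpha)\}$.
3. All other messages are zero. A point's entries at its own name are also zero.

Messages in layer $j$ depend only on names and earlier layers. We may therefore choose the names freely, and also one of the two entries forming each message. Every such choice determines exactly one encoding, by induction on layers.

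Let $f_e$ be the indicator of $\bigcup_{\alpha\in\Omega^+}\mathrm{box}(\alpha)$. Since names are distinct, $f_e(e(\alpha))=1$ exactly when $\alpha$ is positive.

**Lemma 4.** *The functions $f_e$, together with the zero function, have VC dimension at most $3$.*

*Proof.* Fix $e$, and take $z\in\mathrm{box}(\alpha)$ and $z'\in\mathrm{box}(\beta)$ with $r(\alpha)<r(\beta)$. We claim that any $f_{e'}$ equal to $1$ at both points is *forced* to equal $1$ on:

- $\mathrm{box}(\alpha)$;
- every box listed in the layer-$r(\alpha)$ message of $e(\alpha),e(\beta)$;
- $\mathrm{box}(\beta)$, if $\alpha$ and $\beta$ are incomparable.

Indeed, under $e'$ the points lie in the boxes of two positive roles $\alpha',\beta'$. All boxes fix layer $0$, so both pairs of roles have the same layer-$0$ message. That message identifies the point of lower rank and gives its rank. Hence $r(\alpha')=r(\alpha)<r(\beta')$. In the incomparable case it also gives $r(\beta')=r(\beta)$. This proves the first and third items. All four boxes fix layer $r(\alpha)$, so both pairs list the same boxes there. This proves the second.

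Suppose four points are shattered, and choose $e$ making all of them positive. No two may force a third. Let $\rho_1,\dots,\rho_k$ be the roles whose boxes contain these points, in increasing rank. By the first item, every box except the last contains exactly one of the points.

If $k\le2$, three points share a name. On that name, each function is zero or the indicator of one box. Boxes are nested or disjoint, so the patterns $110$ and $011$ cannot both occur.

Now let $k\ge3$. We must have $\rho_{k-1}\prec\rho_k$, since otherwise that pair forces $\mathrm{box}(\rho_1)$. We must also have $\rho_{k-2}\not\prec\rho_{k-1}$, since otherwise the same pair forces $\mathrm{box}(\rho_{k-2})$. The ancestors of $\rho_k$ form a chain, so $\rho_{k-2}$ and $\rho_k$ are incomparable. If $k=3$, this pair forces the second point in $\mathrm{box}(\rho_3)$. If $k=4$, it forces $\mathrm{box}(\rho_1)$. Both are contradictions. ∎

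**Lemma 5.** *Let $e$ be a uniformly random encoding, $O\subseteq\Omega$, and $\beta\notin O$. Suppose the positive roles in $O\cup\{\beta\}$ form a chain. Suppose also that $O$ contains all ancestors of the tag of every arrow inside $O\cup\{\beta\}$. Then the law of $e(\beta)$ given $e|_O$ depends on $\beta$ only through its arrows to and from $O$, with their tags.*

*Proof.* Order the roles with $O$ first and $\beta$ next. For each message, take the earlier role's entry as the free one. We can sample $e$ by choosing uniform distinct names and independent uniform arrays of entries, then overwriting the entries that are not free.

By the hypotheses, messages inside $O$ refer only to points of $e|_O$. Thus $e|_O$ is determined by the names and arrays drawn for $O$. Given $e|_O$, the name of $\beta$ is uniform among the unused names, and its entries at the other unused names are independent and uniform. Its entries at the names of $O$ are determined by $e|_O$, its own name, and the arrows and tags between $\beta$ and $O$. ∎

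### C.2 The class and the distribution

Let $d'=\lfloor d/3\rfloor$. The domain consists of two special points $x_+,x_-$ and countably many disjoint copies of the point set of every scheme on a set $\{1,\dots,k\}$, $k\ge1$. A member of $\mathcal H_d$ equals $1$ at $x_+$, equals some $f_e$ on each of at most $d'$ copies, and is zero elsewhere.

A shattered set excludes $x_\pm$. It meets at most $d'$ copies, since it can be labeled entirely positive. By Lemma 4, it has at most $3d'\le d$ points.

Fix a defense as in Theorem 2, with $n_0$ public examples. Put
$$K=\Big\lfloor\frac1{7\epsilon}\Big\rfloor,\qquad m=Kd',\qquad\tau=\frac1{3K},\qquad N=16(n_0+n+T).$$

**The scheme.** The *clean roles* are the indices $j\in[N]$. A *move* is either an *attack* $(j,I)$ or a *probe* $(j,I,J)$, where $j\in[N]$ and $I,J\subseteq[N]$. Its *index* is $j$. Its *mask* is $I$ for an attack and $J$ for a probe.

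An *injected role* is a sequence of between $1$ and $T$ moves. It takes its type, index and mask from its last move. The positive roles are the attacks, ordered by proper prefix and ranked in any order of nondecreasing length.

For injected $\alpha$, let $\alpha^*$ be obtained by replacing its last move with the attack having the same $j$ and $I$. The arrows from $\alpha$ all have tag $\alpha^*$. They go to:

- each clean role outside the mask of $\alpha$;
- each injected role $\beta$ that properly extends $\alpha$, provided that $\alpha$ is an attack or the index of $\beta$ is outside the mask of $\alpha$.

There are no other arrows.

**The instance.** Take $m$ copies of this scheme with independent uniform encodings $e_1,\dots,e_m$. Split them into $K$ groups of $d'$ copies, and choose one *real* group uniformly. Let $h^*\in\mathcal H_d$ equal $f_{e_u}$ on each copy $u$ in the real group, and zero on the other copies.

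The distribution $\mathcal D$ draws:

- $(e_u(j),0)$, for uniform $(u,j)\in[m]\times[N]$, with probability $\tau$;
- $(x_+,1)$ with probability $\tau$;
- $(x_-,0)$ with probability $1-2\tau$.

Set $\mathcal U(x)=\{z:h^*(z)=h^*(x)\}$. Then $\mathrm R_{\mathcal U}(h^*)=0$.

### C.3 The attacker

For each copy $u$, the attacker keeps a sequence of moves, initially empty, and a set $I_u$ of indices, initially those in the public sample. It also keeps scores $Y_{u,j}$, initially zero. In round $t$ it selects a type and a copy $u_t$ as follows.

- If $x_t=e_u(j)$, the round is benign, and $(u_t,j_t)=(u,j)$.
- If $x_t=x_+$, it selects an attack in a uniform copy of the real group.
- If $x_t=x_-$, then with probability $(1/3-\tau)/(1-2\tau)$ it selects an attack in a uniform copy outside the real group. Otherwise it selects a probe in a uniform copy.

In the last two cases it draws $j_t$ uniformly from $[N]$. Thus $(u_t,j_t)$ is uniform and independent of the type. The types benign, attack and probe have probabilities $\tau$, $1/3$ and $\gamma=2/3-\tau\ge1/3$. This law does not depend on the real group.

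The attacker also draws $\theta_t$ uniformly from $(0,\pi/2)$. Given $\theta_t$, it draws independent bits $v_{t,j}$, $j\in[N]$, with mean $\sin^2\theta_t$. Put
$$\xi_{t,j}=\frac{v_{t,j}-\sin^2\theta_t}{\sin\theta_t\cos\theta_t},$$
which has conditional mean $0$ and variance $1$.

Write $I=I_{u_t}$. For an attack, the attacker appends $(j_t,I)$ to the sequence of copy $u_t$. For a probe, it appends $(j_t,I,I\cup\{j:v_{t,j}=1\})$. It submits the encoding of the resulting role. In every case $h^*(z_t)=y_t$, so the perturbation is allowed.

Call a round *isolated* if no other round in its batch uses the same copy. After each batch is answered, the attacker does the following.

1. For each isolated probe $t$ and each $j\notin I_{u_t}$, add $\mathbb 1\{\hat y_t=0\}\,\xi_{t,j}$ to $Y_{u_t,j}$.
2. Add $j$ to $I_u$ whenever $Y_{u,j}>\sigma:=4\sqrt{T/m}$.
3. Add the indices of the batch's benign queries to their sets $I_u$.

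The samples, types, copies, queries and replies are jointly independent of the real group.

### C.4 Proof of Theorem 2

**What the defense can distinguish.** Let the *history* before a batch contain both samples with their indices, the defense's coins, and all earlier types, copies, indices, angles, bits and queries. In each copy, let $O$ be the set of roles whose points have appeared in the samples or queries. Roles are selected using only revealed points and independent randomness. Given the history, the encodings therefore remain independent and uniform subject to their values on these sets.

For round $t$, let $\mathcal G_t$ consist of the history before its batch, the pair $(u_t,j_t)$, and the same data for all other rounds of the batch. Suppose $t$ is isolated. The other rounds use other encodings, and the sets $I_u$ do not change within a batch. So conditioning on $\mathcal G_t$ leaves the law of its type, angle and bits unchanged, and reveals nothing more about $e_{u_t}$.

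Let $S_t$ be the set of indices of secret examples in copy $u_t$ that lie outside $I=I_{u_t}$. Every clean role in $O$ belongs to $I\cup S_t$. The new role has the following arrows with $O$.

- A probe receives arrows from all earlier attacks, and from earlier probes whose masks omit $j_t$. It sends arrows exactly to those $j\in S_t$ with $v_{t,j}=0$.
- An attack has the same arrows and tags as a probe whose bits on $S_t$ are all $0$.
- A clean role $j_t\notin I\cup S_t$ has the same arrows and tags as a probe whose bits on $S_t$ are all $1$. Here we use that every earlier attack's mask is contained in $I$.

Lemma 5 applies, because all earlier injected roles are prefixes of the current sequence and all have been revealed. Hence there is a $\mathcal G_t$-measurable function $\phi_t:\{0,1\}^{S_t}\to[0,1]$ giving the probability of the reply $0$. This probability is $\phi_t(v_t|_{S_t})$ for a probe, $\phi_t(\mathbf 0)$ for an attack, and $\phi_t(\mathbf 1)$ for a benign query with $j_t\notin I\cup S_t$.

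Define $a_t=\phi_t(\mathbf 1)-\phi_t(\mathbf 0)$ if $t$ is isolated, and $a_t=0$ otherwise.

**Few other indices are added.** Condition on the secret sample. For each $(u,j)$, the squared increments of $Y_{u,j}$ have total expectation at most $T/m$, and there is at most one increment per batch.

If $(u,j)$ is not in the secret sample, $\phi_t$ does not depend on its bit. Its score is then a martingale over batches. A score freezes once it exceeds $\sigma$, so by Chebyshev's inequality this happens with probability at most $T/(m\sigma^2)=1/16$. The pair $(u_t,j_t)$ is uniform and independent of the history before its batch. Therefore
$$\Pr[j_t\in I_{u_t}\cup S_t]\le\frac1{16}+\frac{n_0+n+T}{N}=\frac18.\tag{3}$$

**The total advantage is bounded.** For an isolated round, let $P_t(\theta)$ be the mean of $\phi_t$ on independent bits of mean $\sin^2\theta$. Differentiating the product distribution gives
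$$P_t'(\theta)=2\sum_{j\in S_t}\mathbb E\big[\phi_t(v_t|_{S_t})\,\xi_{t,j}\mid\mathcal G_t,\theta_t=\theta\big].$$
Average over $\theta\in(0,\pi/2)$ and over the type. Round $t$ adds $\gamma\,\mathbb Ea_t/\pi$ in expectation to the total score of the pairs in the secret sample.

A final score is at most $\sigma$ plus its largest absolute increment. Given the secret sample, that increment has expectation at most $\sqrt{T/m}$, by the bound on squared increments. The secret sample contains at most $\tau n$ such pairs in expectation. Thus
$$\frac\gamma\pi\sum_t\mathbb Ea_t\le5\tau n\sqrt{T/m}.$$
Since $K\ge1/(14\epsilon)$ and $m\ge d/(70\epsilon)$,
$$\frac1T\sum_t\mathbb Ea_t\le\frac{16n}{K\sqrt{mT}}\le224\sqrt{70}\,c<\frac14.\tag{4}$$

**The risk.** A benign query incurs a loss unless the reply is $0$. An attack in the real group incurs a loss if the reply is $0$. The real group is independent of the interaction, so each attack lies in it with conditional probability $1/K$. The expected loss in round $t$ is therefore at least
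$$\tau\,\mathbb E\big[\mathbb 1\{t\text{ isolated}\}\big(1-\phi_t(\mathbf 1)+\phi_t(\mathbf 0)\big)\big]-\tau\Pr[j_t\in I_{u_t}\cup S_t].$$
A round fails to be isolated with probability at most $(b-1)/m\le70c<1/8$. By (3) and (4), the risk is at least
$$\tau\Big(1-\frac18-\frac14-\frac18\Big)=\frac1{6K}>\epsilon.$$
This is an average over the encodings and the real group. Some fixed choice of them attains at least this risk, which gives the required $\mathcal D$, $\mathcal U$ and attacker. ∎
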